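# Boundary Interpolation via Shallow ReLU Networks: Constant Cost on Polygons, at Least Exponential Cost on Non-Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neurons a network with one hidden layer needs in order to take prescribed values on the whole boundary of a Lipschitz polyhedral domain. On every polygon, convex or not, we construct a linear Boolean sum operator that corrects a ReLU network without training. For a target with zero boundary values, the corrected network vanishes exactly on the boundary, and its width and uniform error grow only by factors depending on the polygon. Piecewise linear boundary data with $N$ knots cost $O(N)$ further neurons.

In dimension $d\ge3$ we consider ReLU$^k$ networks with zero boundary values and unrestricted weights. They approximate the class of $C^s$ functions with zero boundary values ($s\ge2$) at an algebraic rate if and only if the domain is convex. On a non-convex domain the worst-case error with $n$ neurons is at least $c(\log n)^{-s}$, both uniformly and in $H^1$. Under a separation condition, this is the exact uniform order for targets of small support. Finally, when the facets have connected interiors, these networks are dense in $H^1_0$ if and only if no facet has a convex hull that enters the domain.

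## 1 Introduction

Neural networks are widely used as trial functions for boundary value problems. In this role they have to approximate a function inside a domain and also take given values on its boundary. For a feed-forward network with one hidden layer and activation function $\xi$,

$$f(x)=\sum_{i=1}^n c_i\,\xi(a_i\cdot x+b_i),\qquad x\in\mathbb R^d, \tag{1.1}$$

the first task is well understood. Cybenko [5] proved density, and Cardaliaguet and Euvrard [4] and Qian and Yu [16] gave constructive operators. Rates for ReLU$^k$ activations were obtained by Yang and Zhou [23] and by Mao, Siegel and Xu [13]. The second task is harder, since a neuron added to repair one part of the boundary also acts on the other parts.

The classical tool for matching boundary values is the Boolean sum interpolation of Barnhill, Birkhoff and Gordon [2]; see also Nielson [15]. Bhat and Khan [3] combined it with the operators of [16] and obtained operators that need no training and interpolate on all three sides of a triangle. Their weights and coefficients vary with the point of evaluation, so the result is not a network of the form (1.1).

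The usual constructions for differential equations also leave the class (1.1), because they multiply networks by distance or blending functions [7, 12, 18, 19, 20]. One can stay in the class by imposing the boundary values only approximately, through a penalty [22]. Exact zero boundary values are also available with more hidden layers [6, 9]. Ismailov and Pinkus [11] studied the related problem of interpolation on lines by ridge functions with fixed directions.

The objective of this paper is to find the cost of exact boundary interpolation within the class (1.1). The answer depends on the dimension.

* **In the plane the cost is a constant factor.** This holds for the ReLU activation, on every polygon and for every individual target with zero boundary values, in the uniform and Lipschitz norms (Theorems 1 and 2).
* **For $d\ge3$ the cost is at least exponential on every non-convex polyhedral domain.** With any ReLU$^k$ activation, accuracy $\varepsilon$ on the unit ball of $C^s$ requires at least $\exp(c\,\varepsilon^{-1/s})$ neurons (Theorem 3). Under a separation condition, this is sharp in the uniform norm for targets of small support (Theorem 5). On convex polyhedral domains polynomially many neurons suffice for $s\ge2$ (Theorem 4).
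* **For $d\ge3$ even density can fail.** Theorem 6 characterizes density in $H_0^1$ when the facets have connected interiors.

We do not decide whether the cost is a constant factor on every convex polytope of dimension $d\ge3$.

Two ideas come from tomography. Our products of differences are analogues of the switching components of discrete tomography [8]. The lower bound reflects the invisibility of certain oscillations in limited data tomography [14, 17]. To use this for networks with unbounded coefficients, we prove an inverse inequality whose constant is polynomial in the width (Lemma 4).

## 2 Preliminaries and known results

**Definition 1.** A *polyhedral domain* is a bounded connected open set $\Omega\subset\mathbb R^d$ whose boundary is Lipschitz and lies in finitely many hyperplanes. For $d=2$ it is called a *polygon*; holes are allowed. If $\partial\Omega\cap A$ has nonempty interior relative to a hyperplane $A$, the closure of this interior is a *facet*, and $A$ is a *facet hyperplane*.

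The boundary is the union of the facets. If no facet hyperplane meets $\Omega$, then $\Omega$ is a cell of their arrangement and is convex. Thus a non-convex polyhedral domain always meets one of its facet hyperplanes.

**Definition 2.** Let $k\ge1$ and $t_+=\max(t,0)$. The set $\mathcal N_n^k$ consists of the functions (1.1) with $\xi(t)=t_+^k$, plus a polynomial of degree at most $k$. No bound is imposed on the parameters. For a norm $X$ on $\Omega$, put

$$E_n(u)_X=\inf_{f\in\mathcal N^k_n}\|u-f\|_X,\qquad E_n^0(u)_X=\inf_{f\in\mathcal N^k_n,\ f|_{\partial\Omega}=0}\|u-f\|_X .$$

On a bounded set the polynomial costs only a bounded number of neurons. We write $\infty$ for the uniform norm, and $\mathrm{Lip}$ for the uniform norm plus the Lipschitz constant.

For an integer $s\ge1$, let $\mathcal U^s$ be the set of $u\in C^s(\mathbb R^d)$ with $\|u\|_{C^s}\le1$ and $u=0$ on $\partial\Omega$. For a ball $V\subset\Omega$, let $\mathcal U^s(V)$ consist of the members of $\mathcal U^s$ supported in $V$. The positive constants $c,C$ may change from line to line. They never depend on the width or on the parameters of a network.

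**Lemma 1.** *The following facts are known.*

* **(P1)** [23, 13] *If $s<(d+2k+1)/2$, then $E_n(u)_\infty\le Cn^{-s/d}\|u\|_{C^s(\mathbb R^d)}$.*
* **(P2)** [1] *Let $v\in C^s(\mathbb R^d)$ be supported in a fixed cube. For every $N\ge1$ there is a polynomial $p$ of degree at most $N$ with $\|v-p\|_{C^j}\le CN^{j-s}\|v\|_{C^s}$ on that cube, for $j=0,1$.*
* **(P3)** [10, §1.4] *For every $N\ge1$ there is a smooth $\varphi_N:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\varphi_N^{(j)}|\le(CN)^j$ for $j\le3N$.*
* **(P4)** [21] *Attach a polynomial $P_t$ of degree at most $k$ to each point $t$ of a finite subset of $[-1,1]$. Suppose that*
$$|P_t^{(r)}(t)|\le K,\qquad |(P_t-P_{t'})^{(r)}(t)|\le K|t-t'|^{k+1-r}\qquad(0\le r\le k).$$
*Then the $P_t$ are the Taylor polynomials of a function $\Psi$ with $\|\Psi\|_{C^{k+1}(\mathbb R)}\le C_kK$.*

The restriction of $f\in\mathcal N_n^k$ to a hyperplane $A$ can be written as a polynomial of degree at most $k$ plus at most $n$ terms $c_i(\theta_i\cdot x-b_i)_+^k$. After merging terms, we may assume that $c_i\ne0$ and that the sets $\{\theta_i\cdot x=b_i\}$ are distinct hyperplanes of $A$. We call them the *knot hyperplanes* of $f|_A$.

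**Lemma 2.** *If $f$ vanishes on a relatively open subset $U$ of $A$, then no knot hyperplane of $f|_A$ meets $U$.*

*Proof.* Otherwise $U$ contains a point that lies on exactly one knot hyperplane. A derivative of order $k$ of $f|_A$ jumps there, which is impossible. ∎

In Sections 3 and 4 we construct the operators on polygons and estimate their error. Section 5 contains the lower estimate in higher dimensions. Section 6 gives the upper estimates and the density criterion, and Section 7 gives examples.

## 3 Construction of operators

In this section and the next, $d=2$, $k=1$ and $\Gamma=\partial\Omega$. For a compactly supported continuous function $h$ on $\mathbb R$, put

$$H(\alpha,\beta)=|\beta|\,h(\alpha/\beta),\qquad H(\alpha,0)=0 .$$

Then $H$ is continuous and positively homogeneous of degree one. If $h$ is supported in $[-\delta,\delta]$, then $H=0$ for $|\alpha|>\delta|\beta|$. On bounded sets, the uniform and Lipschitz norms of $H$ are then controlled by the corresponding norms of $h$.

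If $h$ is piecewise linear with knots $t_i$, then $h(t)=\sum c_i|t-t_i|$ with $\sum c_i=0$, and so

$$H(\alpha,\beta)=\sum_i c_i|\alpha-t_i\beta| . \tag{3.1}$$

For affine functions $\alpha,\beta$ on the plane, (3.1) is a ReLU network with one neuron for each knot. Our construction rests on the following identity, whose terms do not depend on $h$.

**Lemma 3.** *Let $L,L_1,\dots,L_m$ be distinct lines, and let $p\in L$ lie on none of the $L_i$. Let $t$ be the arclength coordinate on $L$ with origin $p$, and let $R>0$. There are $\delta>0$ and finitely many numbers $c_\nu$ and affine functions $\alpha_\nu,\beta_\nu$ on $\mathbb R^2$ with the following property. For every continuous $h$ supported in $[-\delta,\delta]$, the function*

$$\sum_\nu c_\nu H(\alpha_\nu,\beta_\nu)$$

*vanishes on $L_1\cup\dots\cup L_m$ and equals $h(t)$ at the points of $L$ with $|t|\le R$.*

*Proof.* **Step 1: an algebraic formulation.** Let $\ell_i$ be the affine function that vanishes on $L_i$ and has $\ell_i(p)=1$. Let $\lambda_1,\dots,\lambda_r$ be the distinct restrictions of the $\ell_i$ to $L$. They are pairwise linearly independent.

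Let $G$ be the four-dimensional space of pairs $M=(\alpha,\beta)$ of affine functions of $t$. Its group algebra $\mathbb R[G]$ consists of the finite sums $\sum c_M[M]$, with $[M][M']=[M+M']$ and $1=[0]$. We say that such a sum *represents* the function $\sum c_MH(M(t))$ on $L$.

Put $W_j=\{w\lambda_j:w\in\mathbb R^2\}$, so that $G=W_i\oplus W_j$ for $i\ne j$. Let $I_j$ be the ideal generated by the elements $[W]-1$ with $W\in W_j$, and let

$$\mathcal J=I_1^m\cdots I_r^m .$$

Every element of $\mathcal J$ is a linear combination of products $[M]\prod_{i=1}^m([w_i\ell_i|_L]-1)$ with $w_i\in\mathbb R^2$. Extend $M$ affinely to the plane. The function represented by this product then extends to

$$\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}H\Big(M+\sum_{i\in S}w_i\ell_i\Big).$$

On each $L_i$ the terms cancel in pairs. It is therefore enough to find an element of $\mathcal J$, independent of $h$, that represents $h$ on $[-R,R]$.

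**Step 2: $h$ as a difference of high order.** Let $D=rm$. Choose $\varepsilon>0$ such that $(D+1)\varepsilon<|t|$ at every zero $t$ of every $\lambda_j$. Put

$$M_0=(t,1),\qquad M_1=(\varepsilon,t/\varepsilon),\qquad P_\pm=\tfrac12(M_0\pm M_1)=\tfrac12(t\pm\varepsilon)\,(1,\pm1/\varepsilon).$$

Then $H\circ M_0=h$, and $H\circ P_\pm=0$ when $\delta<\varepsilon$. By solving a Vandermonde system, choose $\gamma_1,\dots,\gamma_{D+1}$ such that $\sum_l\gamma_ll^j$ equals $1$ for $j=1$ and equals $0$ for the other $j\in\{0,\dots,D\}$. Put

$$z=\sum_{l=1}^{D+1}\gamma_l\big([lM_0]-[lP_+]-[lP_-]\big).$$

By homogeneity, $z$ represents $h$. Regard $[M]$ as evaluation at $M$. Since $M_0=P_++P_-$, the element $z$ annihilates every polynomial on $G$ of degree at most $D$. Its support lies in the rectangle

$$\mathcal R=\{aM_0+bM_1:\ \tfrac12\le a\le D+1,\ |b|\le\tfrac12(D+1)\}.$$

Let $K$ be an even integer, and put $X=[M_0/K]$ and $Y=[M_1/K]$. Then $z=[M_*]P(X,Y)$, where $M_*$ is the lower left corner of $\mathcal R$ and $P$ is a polynomial. The derivatives of $P$ of order at most $D$ vanish at $(1,1)$.

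Expand $P$ in powers of $X-1$ and $Y-1$. In each term keep $D$ of these factors and multiply out the rest. The degrees in $X$ and $Y$ do not increase, so $z$ becomes a linear combination of elements

$$[M]\prod_{i=1}^D([U_i]-1),\qquad M\in\mathcal R,\quad U_i\in\{M_0/K,\,M_1/K\}. \tag{3.2}$$

**Step 3: distributing the factors.** Treat the factors in (3.2) one at a time, and count in each resulting term how many have been assigned to each $I_j$. As long as two indices $i,j$ have count less than $m$, write the next increment as $U=U'+U''\in W_i\oplus W_j$ and use

$$[U]-1=([U']-1)+[U']([U'']-1).$$

The first summand is assigned to $I_i$ and the second to $I_j$. After at most $D$ steps, at most one count is less than $m$.

Thus $z$ is a finite sum of elements $Z$, each belonging to $\prod_{i\ne j}I_i^m$ for some $j$. Each $Z$ is supported within distance $C/K$ of some $M\in\mathcal R$, where $C$ does not depend on $K$.

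**Step 4: the remaining index.** The first component of $M\in\mathcal R$ is $\alpha=at+b\varepsilon$. We claim that there is $c_0>0$ such that, for every $M\in\mathcal R$ and every $j$, some $\tau\in\mathbb R$ satisfies

$$|\alpha+\tau\lambda_j|\ge c_0\quad\text{on }[-R,R].$$

If $\lambda_j$ is constant, take $\tau$ large. Otherwise choose $\tau$ so that $\alpha+\tau\lambda_j$ is constant. This constant is the value of $\alpha$ at the zero of $\lambda_j$, which is bounded away from $0$ by the choice of $\varepsilon$. This proves the claim.

Fix $K$ so large that the first components in the support of each $Z$ are within $c_0/3$ of the corresponding $\alpha$ on $[-R,R]$. For a large integer $K'$ put $w=[(\tau\lambda_j/K',0)]$. Let $\rho$ be the Taylor polynomial of degree $m-1$ of $x^{-K'}$ at $x=1$. Then $1-w^{K'}\rho(w)$ is a multiple of $(w-1)^m\in I_j^m$. Hence

$$Z'=Zw^{K'}\rho(w)\quad\text{satisfies}\quad Z-Z'\in\mathcal J .$$

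If $K'$ is large, every $(\alpha',\beta')$ in the support of $Z'$ has $|\alpha'|\ge c_0/3$ on $[-R,R]$.

Only finitely many pairs occur. Choose $\delta<\varepsilon$ with $\delta|\beta'|<c_0/3$ on $[-R,R]$ for all of them. Then each $Z'$ represents $0$ on $[-R,R]$. So $\sum(Z-Z')\in\mathcal J$ represents $h$ there, as required. ∎

We can now treat the whole boundary.

**Theorem 1.** *For every polygon $\Omega$ there are a constant $C$ and a linear operator $\mathcal B:C(\Gamma)\to C(\overline\Omega)$ such that:*

1. *$\mathcal Bg=g$ on $\Gamma$;*
2. *$\|\mathcal Bg\|_\infty\le C\|g\|_\infty$, and $\|\mathcal Bg\|_{\rm Lip}\le C\|g\|_{\rm Lip}$ for Lipschitz $g$;*
3. *if $g$ is piecewise linear with $N$ knots, then $\mathcal Bg$ is a ReLU network with one hidden layer and at most $C(N+1)$ neurons.*

*Proof.* We first show that every $p\in\Gamma$ lies in an open arc for which such an operator exists on the functions supported in that arc.

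Consider the lines that contain the sides of $\Omega$. Call $p$ *ordinary* if it lies on exactly one of them. All but finitely many points of $\Gamma$ are ordinary. At an ordinary point, apply Lemma 3 with $R$ larger than the diameter of $\Omega$, and use (3.1).

Let $p$ be any other point. Choose a line $\{\alpha=0\}$ through $p$ that has the two branches of $\Gamma$ at $p$ on opposite sides. An open set of directions is available. We may therefore assume that the line is parallel to no side, and that its other intersections $p_1,\dots,p_q$ with $\Gamma$ are ordinary.

For small $\delta$, the set $\Gamma\cap\{|\alpha|\le\delta\}$ consists of disjoint small arcs around $p,p_1,\dots,p_q$. On each arc, $\alpha$ is a piecewise linear bijection onto $[-\delta,\delta]$. Let $g$ be supported inside the arc around $p$. Define $h$, supported in $[-\delta,\delta]$, by $h\circ\alpha=g$ on this arc. Then

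$$h\circ\alpha=g+g_1+\dots+g_q\quad\text{on }\Gamma,$$

where $g_i$ is supported in the arc around $p_i$. For small $\delta$, each $g_i$ has an extension by the ordinary case. Subtracting these extensions from $h\circ\alpha$ gives the local operator at $p$.

Now cover $\Gamma$ by finitely many of these open arcs. Choose nodes on $\Gamma$, including the vertices, so that the union of any two adjacent closed segments between nodes lies in one arc. Let $Ig$ be the piecewise linear interpolant of $g$ at the nodes, and let $e_v$ be the hat function at the node $v$. Then

$$g=\sum_v g(v)e_v+\sum_{\text{segments }S}(g-Ig)\mathbf 1_S .$$

Each summand is continuous, depends linearly on $g$, and is supported in one arc. Its uniform and Lipschitz norms are at most $C$ times those of $g$. In the setting of (3) it has at most $N+3$ knots. Extend the summands separately and add the results. ∎

## 4 Boolean sum neural network operator

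For $u\in C(\overline\Omega)$ write $\mathcal Bu=\mathcal B(u|_\Gamma)$. Let $\mathcal P_n$ be any method of approximation with values in $\mathcal N_n^1$. It may be linear, or it may be the result of training. We form the Boolean sum

$$\mathcal B\oplus\mathcal P_n=\mathcal B+\mathcal P_n-\mathcal B\mathcal P_n .$$

The boundary values of a ReLU network are piecewise linear, so only such data can be matched exactly. The next theorem shows that all of them can.

**Theorem 2.** *Let $\Omega$ be a polygon, and let $X$ be the uniform or the Lipschitz norm. There is an integer $C=C(\Omega)$ with the following property. Suppose that $u$ is continuous, that $\|u\|_X<\infty$, and that $u|_\Gamma$ is piecewise linear with $N$ knots. Then, for $n\ge1$, the function $f=(\mathcal B\oplus\mathcal P_n)u$ satisfies*

$$f\in\mathcal N^1_{C(n+N)},\qquad f=u\ \text{ on }\Gamma,\qquad \|u-f\|_X\le C\|u-\mathcal P_nu\|_X .$$

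*In particular, if $u=0$ on $\Gamma$, then*

$$E^0_{Cn}(u)_X\le C\,E_n(u)_X . \tag{4.1}$$

*Proof.* We have $f=\mathcal P_nu+\mathcal B(u-\mathcal P_nu)$. Each neuron of $\mathcal P_nu$ creates at most one knot on each side. So $u-\mathcal P_nu$ has at most $C(n+N)$ knots on $\Gamma$. Since $u-f=(I-\mathcal B)(u-\mathcal P_nu)$, all assertions follow from Theorem 1. ∎

By (4.1), estimates for unconstrained networks in these norms carry over to networks with zero boundary values. We record two cases, with $\omega(u,\cdot)$ denoting the modulus of continuity.

**Corollary 1.** *Let $\Omega$ be a polygon and $k=1$. If $u\in C(\overline\Omega)$ vanishes on $\Gamma$, then $E_n^0(u)_\infty\le C\,\omega(u,n^{-1/2})$. If $u\in\mathcal U^2$, then $E_n^0(u)_\infty\le C/n$.*

*Proof.* The second estimate follows from (P1) and (4.1). For the first, extend $u$ by zero and mollify at scale $\delta=n^{-1/2}$. This changes $u$ by at most $\omega(u,\delta)$ and gives a compactly supported function of $C^1$ norm at most $C\omega(u,\delta)/\delta$. By (P1), $E_n(u)_\infty\le C\omega(u,\delta)$. Now use (4.1) and the subadditivity of the modulus of the extension. ∎

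## 5 Lower estimates on non-convex polyhedra

Suppose that a facet hyperplane $A$ enters $\Omega$. By Lemma 2, the knot hyperplanes in $A$ must avoid the facet. When $\dim A\ge2$, this excludes an open set of directions. We must show that large coefficients with heavy cancellation cannot replace the missing directions.

Fix $M\ge1$, and put $\kappa=1/(16M)$ and $Q=[-1,1]^2$. Consider functions on $Q$ of the form

$$g(x,y)=P(x,y)+\sum_{i=1}^n\sum_{r=1}^kc_{ir}(y-a_ix-b_i)_+^r,\qquad \deg P\le k,\quad |a_i|\le M. \tag{5.1}$$

**Lemma 4.** *Let $\zeta$ be smooth and supported in $[-\kappa,\kappa]^2$, and put*

$$\Phi(a,b)=a^{k+1}\int\zeta(x,ax+b)\,dx .$$

*Then every $g$ of the form (5.1) satisfies*

$$\Big|\int_Qg\,\partial_x^{k+1}\zeta\Big|\le C_{k,M}\,n^{4k+5}\,\|\Phi\|_{C^{k+1}([-M,M]\times[-1,1])}\,\|g\|_{L^1(Q)} .$$

*Proof.* We may assume that the points $p_i=(a_i,b_i)$ are distinct. By scaling, it suffices to treat the case in which the displayed norm of $\Phi$ is at most $1$. Define

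$$T(F)=\sum_{i,r}(-1)^{k-r}\,r!\,c_{ir}\,\partial_b^{k-r}F(p_i).$$

This functional depends only on the Taylor polynomials of degree $k$ of $F$ at the $p_i$. Put $\pi_x(a,b)=ax+b$. Differentiating (5.1) $k+1$ times in $x$ or in $y$, in the sense of distributions, gives

$$\int_Qg\,\partial_x^{k+1}\zeta=T(\Phi),\qquad T(\Psi\circ\pi_x)=(-1)^{k+1}\int_{-1}^1g(x,y)\Psi^{(k+1)}(y)\,dy \tag{5.2}$$

for $\Psi\in C_c^{k+1}(-1,1)$. We shall reproduce the Taylor polynomials of $\Phi$ by a sum of $k+1$ functions of the form $\Psi\circ\pi_x$.

**Choice of projections.** For $i\ne j$, the set of $x$ with $|\pi_x(p_i-p_j)|<\eta|a_i-a_j|$ has measure at most $2\eta$. Also $|b_i-b_j|\le|\pi_x(p_i-p_j)|+|a_i-a_j|$ for $|x|\le1$.

Fix $k+1$ disjoint closed intervals of positive length in $[-\kappa,\kappa]$, and take $\eta=cn^{-2}$ with $c$ small. By Chebyshev's inequality there are $x_0,\dots,x_k$, one in each interval, such that $\pi_l=\pi_{x_l}$ satisfies

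$$|p_i-p_j|\le Cn^2|\pi_l(p_i-p_j)|\ \text{ for all }i,j,\qquad \|g(x_l,\cdot)\|_{L^1(-1,1)}\le C\|g\|_{L^1(Q)} . \tag{5.3}$$

The $x_l$ are uniformly separated. By the Vandermonde formula, for $r\le k$ the powers $\pi_0^r,\dots,\pi_k^r$ span the homogeneous polynomials of degree $r$, with bounded coefficients. Expanding at a point $p$, we can therefore split any polynomial $S$ of degree at most $k$ as

$$S=\sum_{l=0}^kS_l\circ\pi_l,\qquad \deg S_l\le k,\qquad |S_l^{(r)}(\pi_lp)|\le C|\nabla^rS(p)|\quad(0\le r\le k). \tag{5.4}$$

**Localization.** Each of $(-\frac12,-\frac14)$ and $(\frac14,\frac12)$ contains an open interval of length $1/(4n+4)$ that is free of the numbers $\pi_0p_i$. Call $p_i$ *inner* if $\pi_0p_i$ lies between these two gaps, and *outer* otherwise.

An inner point has $|b_i|\le1$ and $|\pi_lp_i|\le\frac58$ for all $l$. If the line $y=a_ix+b_i$ meets $[-\kappa,\kappa]^2$, then $|\pi_0p_i|\le\kappa+2\kappa M<\frac14$. Hence $\Phi$ vanishes near every outer point.

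**Matching the Taylor polynomials.** Number the inner points $p_1,\dots,p_q$ by increasing $\pi_0p_i$. Let $T_i$ be the Taylor polynomial of degree $k$ of $\Phi$ at $p_i$. Apply (5.4) to $T_1$ at $p_1$, and to each $T_{\nu+1}-T_\nu$ at $p_\nu$. Taking partial sums, we get polynomials $P_{i,l}$, with coefficients bounded by $Cn$, such that

$$T_i=\sum_lP_{i,l}\circ\pi_l .$$

For outer points put $P_{i,l}=0$.

Let $i<j$ be inner indices, and let $D$ be the diameter of $\{p_i,\dots,p_j\}$. The ordering and (5.3) give

$$D\le Cn^2|p_i-p_j|\le Cn^4|\pi_l(p_i-p_j)| .$$

For $i\le\nu<j$, Taylor's theorem gives $|\nabla^r(T_{\nu+1}-T_\nu)(p_\nu)|\le CD^{k+1-r}$. By (5.4), the $r$-th derivative of $P_{\nu+1,l}-P_{\nu,l}$ has the same bound at $\pi_lp_\nu$, and hence within distance $CD$ of that point. Summing over $\nu$, we obtain

$$|(P_{j,l}-P_{i,l})^{(r)}|\le CnD^{k+1-r}\le Cn^{4k+5}|\pi_l(p_i-p_j)|^{k+1-r}$$

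at both $\pi_lp_i$ and $\pi_lp_j$.

If one point is inner and the other is outer, the gaps and (5.3) give $|\pi_l(p_i-p_j)|\ge cn^{-3}$. The final bound above then holds throughout $[-1,1]$, because the coefficients are at most $Cn$.

Apply (P4) at those points $\pi_lp_i$ that lie in $[-1,1]$. Multiply the result by a fixed cutoff that is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$. This gives $\Psi_l\in C_c^{k+1}(-1,1)$ of norm at most $Cn^{4k+5}$, with Taylor polynomial $P_{i,l}$ at $\pi_lp_i$ for every $i$. Therefore $T(\Phi)=\sum_lT(\Psi_l\circ\pi_l)$, and the lemma follows from (5.2) and (5.3). ∎

We apply the lemma to an oscillation in a missing direction.

**Theorem 3.** *Let $d\ge3$ and $k\ge1$, and let $\Omega\subset\mathbb R^d$ be a non-convex polyhedral domain. Let $x_*\in\Omega$ be any point on a facet hyperplane. Let $X$ be the uniform norm or the $H^1$ norm.*

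1. *For every ball $V\subset\Omega$ centred at $x_*$ and every $s\ge1$, there is $c>0$ such that*
$$\sup_{u\in\mathcal U^s(V)}E_n^0(u)_X\ge c\,(\log n)^{-s}\qquad(n\ge2).$$
2. *There is a ball $V_0$ centred at $x_*$ with the following property. If $u\in C_c^1(V_0)$, $u\ge0$ and $u(x_*)>0$, then the estimate $E_n^0(u)_X=O(n^{-a})$ holds for no $a>0$.*

*Proof.* Let $A\ni x_*$ be the hyperplane of a facet $F$. Choose orthonormal coordinates $(x,y,z)$ on $A$, with $z\in\mathbb R^{d-3}$ and origin $x_*$, so that $F$ contains a ball of $A$ with centre $(0,\rho,0)$ and radius $r_0\le\rho$. After a dilation, we may assume that $r_0\ge2\sqrt d$ and that the cube $Q'=[-1,1]^{d-1}\subset A$ lies in $V$.

Let $f\in\mathcal N_n^k$ vanish on $\partial\Omega$. Suppose that a knot hyperplane $\{\theta\cdot(x,y,z)=b\}$ of $f|_A$, with $|\theta|=1$, meets $Q'$. Then $|b|\le r_0/2$. By Lemma 2, $|\theta_2\rho-b|\ge r_0$, and so $|\theta_2|\ge r_0/(2\rho)$. Thus, for each $z\in[-1,1]^{d-3}$, the function $f(\cdot,\cdot,z)$ has the form (5.1) with $M=2\rho/r_0$.

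For large $\omega$, put

$$\chi(t)=\varphi_N(2-2|t|/\kappa),\qquad \zeta(x,y)=\chi(x)\chi(y)e^{i\omega x},$$

where $N\ge k+1$ will be chosen shortly. The derivatives of $\Phi$ of order at most $k+1$ are bounded combinations of the integrals

$$\int x^j\chi(x)\chi^{(r)}(ax+b)\,e^{i\omega x}\,dx,\qquad j,r\le k+1 .$$

Integrating by parts $N$ times and using (P3), we bound them by $CN^{k+1}(C_1N/\omega)^N$ for some $C_1\ge1$. With $N=\lfloor\omega/(eC_1)\rfloor$, this is at most $Ce^{-c\omega}$.

Define

$$\Lambda_\omega v=(i\omega)^{-k-1}\int_{Q'}v\,\partial_x^{k+1}\zeta .$$

Since $N\le\omega$, the kernel of $\Lambda_\omega$ is bounded uniformly in $\omega$. Hence $|\Lambda_\omega v|\le C\|v\|_{L^1(Q')}\le C\|v\|_X$, where for $H^1$ we use the trace theorem. Lemma 4, integrated over $z$, gives

$$|\Lambda_\omega f|\le Cn^{4k+5}e^{-c\omega}\|f\|_X .$$

In the definition of $E_n^0(u)_X$ it suffices to consider $\|f\|_X\le2\|u\|_X$, since the zero network is admissible. Therefore

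$$|\Lambda_\omega u|\le C\,E_n^0(u)_X+Cn^{4k+5}e^{-c\omega}\|u\|_X . \tag{5.5}$$

(1) Integration by parts gives $\Lambda_\omega(e^{-i\omega x})=\int_{Q'}\chi(x)\chi(y)\ge\kappa^2$. Take $\psi\in C_c^\infty(V)$ equal to $1$ on $Q'$. For a small fixed $c_1$, the functions $c_1\omega^{-s}\psi\cos\omega x$ and $c_1\omega^{-s}\psi\sin\omega x$ belong to $\mathcal U^s(V)$. One of them satisfies $|\Lambda_\omega u|\ge c\,\omega^{-s}$.

Choose $\omega=C_2\log n$, with $C_2$ so large that the last term of (5.5) is $O(1/n)$. This proves (1) for large $n$. The remaining $n$ follow by monotonicity.

(2) Let $V_0$ be a ball in $V$ of radius at most $\kappa/2$. Then

$$\Lambda_\omega u=\int w(x)e^{i\omega x}\,dx,\qquad w(x)=\int u|_A(x,y,z)\,dy\,dz .$$

The function $w$ is real, continuous, compactly supported and not identically zero. Suppose that $E_n^0(u)_X=O(n^{-a})$. Take $n=\lceil e^{c\omega/(4k+6)}\rceil$ in (5.5), with the constant $c$ of that formula. Then the Fourier transform of $w$ decays exponentially. So $w$ is real analytic, which is a contradiction. ∎

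**Remark.** Several powers may be attached to one line in (5.1), and the proof of Lemma 2 allows this as well. Theorem 3 therefore holds for every continuous piecewise polynomial activation with finitely many pieces. This includes the three ramp functions used as examples in [3]. Two of those ramps are piecewise linear. On a bounded set, their networks and ReLU networks convert into one another at a constant factor in width, so Theorems 1 and 2 also apply to them.

## 6 Upper estimates and density

The upper estimates use a product of differences in the parameters of a neuron.

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_m$ be affine functions with product $\Pi$, and let $\mu$ range over a bounded set of affine functions. There is a bounded interval $I$ with the following property. For every $G\in C^2(\mathbb R)$ and every small $\tau>0$, some ReLU$^k$ network $f$ with at most $C\tau^{-m-1}$ neurons vanishes on $\{\Pi=0\}$ and satisfies*

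$$\|f-\Pi\,G(\mu)\|_{W^{1,\infty}(\Omega)}\le C\tau\|G\|_{C^2(I)} .$$

*If $G=0$ on $(-\infty,0]$, then $f$ also vanishes on $\overline\Omega\cap\{\mu\le-\frac12\}$. The constant $C$ and the threshold for $\tau$ do not depend on $G$ or $\mu$.*

*Proof.* Let $\widetilde G$ be the $m$-fold primitive of $G$ from $0$. Then

$$\tau^{-m}\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}\,\widetilde G\Big(\mu+\tau\sum_{j\in S}\lambda_j\Big)=\Pi\int_{[0,1]^m}G\Big(\mu+\tau\sum_j t_j\lambda_j\Big)\,dt .$$

The right side is within $C\tau\|G\|_{C^2(I)}$ of $\Pi\,G(\mu)$ in $C^1$.

On the left side, replace $\widetilde G$ by its Schoenberg spline approximation of degree $k$ and mesh $\tau^{m+1}$. The spline error in $W^{1,\infty}$ is at most $C\tau^{m+1}\|G\|_{C^2(I)}$. We obtain a network of the stated width and accuracy, whose terms cancel in pairs on each $\{\lambda_j=0\}$.

If $G=0$ on $(-\infty,0]$ and $\tau$ is small, the spline vanishes on $(-\infty,-\frac14]$. This gives the last assertion. ∎

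**Theorem 4.** *Let $d\ge3$, $k\ge1$ and $s\ge2$, and let $X$ be the uniform norm or the $H^1$ norm. A polyhedral domain $\Omega\subset\mathbb R^d$ is convex if and only if*

$$\sup_{u\in\mathcal U^s}E_n^0(u)_X=O(n^{-a})\quad\text{for some }a>0 .$$

*Proof.* Theorem 3 excludes non-convex domains. Let $\Omega=\{\lambda_1>0,\dots,\lambda_m>0\}$ be convex, with $0\in\Omega$, and let $u\in\mathcal U^s$.

Extend $u|_\Omega$ by zero, replace $x$ by $x/(1-h)$, and mollify at scale $ch$. The resulting function $u_h$ is supported where all $\lambda_j\ge c'h$, and $|u-u_h|\le Ch$ on $\Omega$. The gradient of $u-u_h$ is bounded, and it is $O(h)$ outside a boundary layer of width $Ch$. Thus $\|u-u_h\|_X\le C\sqrt h$.

The derivatives of $v=u_h/\Pi$ of order at most $d+3$ are $O(h^{-b})$, for some $b=b(m,d)>0$. The real Fourier series of $v$ on a large cube therefore has the form $\sum_{\nu\in\mathbb Z^d}G_\nu(\mu_\nu)$, where the $\mu_\nu$ are linear forms of norm one and

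$$\|G_\nu\|_{C^2}\le Ch^{-b}(1+|\nu|)^{-d-1}.$$

Keep the terms with $|\nu|\le h^{-b-1}$, and apply Lemma 5 to each of them with $\tau=h^{b+1}$. The resulting network vanishes on $\partial\Omega$ and is within $Ch$ of $u_h$ in $W^{1,\infty}$. Its width is bounded by a fixed power of $1/h$. ∎

Call a point $x_*\in\Omega$ *separated* if it does not belong to the convex hull of the union of those facets whose hyperplanes contain it. Near such a point, the order in Theorem 3 is attained.

**Theorem 5.** *Let $k,s\ge1$, and let $x_*$ be a separated point of a polyhedral domain $\Omega$. For every sufficiently small ball $V$ centred at $x_*$, there is $C$ such that all $u\in\mathcal U^s(V)$ and $n\ge2$ satisfy*

$$E_n^0(u)_\infty\le C(\log n)^{-s},\qquad E_n^0(u)_{H^1}\le C(\log n)^{1-s}.$$

*If, in addition, $d\ge3$ and $x_*$ lies on a facet hyperplane, then*

$$\sup_{u\in\mathcal U^s(V)}E^0_n(u)_\infty\asymp(\log n)^{-s}.$$

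*Proof.* Let $\mathcal F$ be the union of the facets whose hyperplanes contain $x_*$. Let $\Pi$ be the product of affine functions defining the other facet hyperplanes. For small $V$, we have $\Pi\ne0$ on $\overline V$, and some affine $\mu$ satisfies $\mu\le-1$ on $\mathcal F$ and $\mu\ge1$ on $V$.

Let $N\ge2$. Apply (P2) to $v=u/\Pi$ on a cube containing $\Omega\cup[-1,1]^d$. The polynomial $p$ that we obtain satisfies

$$u-\Pi\,\varphi_N(\mu)\,p=\Pi\,\varphi_N(\mu)(v-p).$$

This difference is $O(N^{-s})$ uniformly and $O(N^{1-s})$ in $C^1$. It remains to approximate $\Pi\varphi_N(\mu)p$ within $C2^{-N}$ in $W^{1,\infty}$, by a network of width $C^N$ that vanishes on $\partial\Omega$.

Since $p$ is bounded on $[-1,1]^d$, its monomial coefficients are at most $C^N$. By polarization and the inequality $r^r/r!\le e^r$, it is a combination of at most $C^N$ powers $\ell^r$, with coefficients at most $C^N$. Here $r\le N$, and $\ell$ is a linear form of norm at most one.

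For one such power, let $\Phi_r$ be the $r$-fold primitive of $\varphi_N$ from $0$, and put $F(a)=\Phi_r(\mu+a\ell)$. Then $F^{(r)}(0)=\ell^r\varphi_N(\mu)$. Interpolate $F$ at $2N+1$ equidistant points $a_j$ of $[-t,t]$, where $t\le1$. The $r$-th derivative of the interpolating polynomial at $0$ has the form $\sum_j\gamma_jF(a_j)$. The Lagrange polynomials are bounded by $(2e)^{2N}$ on the complex disc of radius $t$, so Cauchy's estimate gives

$$|\gamma_j|\le r!\,t^{-r}(2e)^{2N}.$$

By Rolle's theorem, the $r$-th derivative of the interpolation error has $q=2N+1-r\ge N$ zeros in $[-t,t]$. Moreover, $F^{(2N+1)}(a)=\ell^{2N+1}\varphi_N^{(q)}(\mu+a\ell)$. Using (P3) and $N^q/q!\le e^N$, we get

$$\Big|\ell^r\varphi_N(\mu)-\sum_j\gamma_j\Phi_r(\mu+a_j\ell)\Big|\le\frac{(2t)^q}{q!}\sup|F^{(2N+1)}|\le(Ct)^N$$

on $\Omega$, with $C$ independent of $t$. The same argument, applied to $\nabla_xF$, gives this bound for the gradient.

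Fix $t$, independently of $N$, so small that the total error over all powers is at most $2^{-N}$ and that $t|\ell|\le\frac12$ on $\overline\Omega$. On a fixed bounded interval, $r!\,\|\Phi_r\|_{C^2}\le C^N$. We have thus approximated $\varphi_N(\mu)p$ by a sum of at most $C^N$ terms $G(\mu')$, where

$$\|G\|_{C^2(I)}\le C^N,\qquad G=0\ \text{on }(-\infty,0],\qquad \mu'\le-\tfrac12\ \text{on }\mathcal F .$$

Apply Lemma 5 to each term, with $\tau=C_3^{-N}$ and $C_3$ large. The resulting network has the required width and accuracy, and it vanishes on $\mathcal F\cup\{\Pi=0\}\supset\partial\Omega$.

Taking $N=\lfloor c\log n\rfloor$ proves the upper estimates for large $n$; for the remaining $n$ the zero network suffices. The last assertion follows from Theorem 3. ∎

We next decide when approximation in $H^1_0$ is possible at all.

**Theorem 6.** *Let $k\ge1$, and let $\Omega$ be a polyhedral domain whose facets have connected relative interiors. The ReLU$^k$ networks with one hidden layer that vanish on $\partial\Omega$ are dense in $H_0^1(\Omega)$ if and only if*

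$$\operatorname{conv}(F)\cap\Omega=\emptyset\quad\text{for every facet }F. \tag{6.1}$$

*Condition (6.1) is sufficient without the connectedness assumption.*

*Proof.* Assume (6.1). Then every point of $\Omega$ that lies on at most one facet hyperplane is separated. The other points lie in the union $Z$ of the pairwise intersections of the facet hyperplanes.

The set $Z$ is a finite union of flats of codimension two, so it has zero $H^1$ capacity. Hence $C_c^\infty(\Omega\setminus Z)$ is dense in $H_0^1(\Omega)$. Each function in this space is a limit of networks vanishing on $\partial\Omega$, by a partition of unity and Theorem 5 with $s=2$.

Conversely, let $f$ vanish on $\partial\Omega$, and let $F\subset A$ be a facet. By Lemma 2 and connectedness, the relative interior of $F$ lies on one side of each knot hyperplane of $f|_A$. So $f$ is a single polynomial on $\operatorname{conv}(F)$, and this polynomial is zero.

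If $\operatorname{conv}(F)$ meets $\Omega$, it contains a nonempty relatively open subset of $A\cap\Omega$. Every $H^1$ limit of these networks has zero trace on that subset, so they are not dense. ∎

## 7 Examples and Error Analysis

**1. The triangle.** Here the operator and the constants can be written down. Let $\lambda_j$ be the barycentric coordinates for the vertices $v_j$. Let $y_j(x)$ be the point where the ray from $v_j$ through $x$ meets the opposite side. Nielson's side-vertex interpolant [15] is

$$\mathcal Bu(x)=\sum_{j=1}^3(1-\lambda_j(x))\,u(y_j(x))-\sum_{j=1}^3\lambda_j(x)\,u(v_j).$$

It has norm at most $3$ in the uniform norm. The calculation in (3.1) shows that it turns each boundary knot into one ReLU neuron. A neuron creates at most two knots on the boundary of a triangle. Hence, for $k=1$ and every continuous $u$ with zero boundary values,

$$E^0_{3n}(u)_\infty\le4\,E_n(u)_\infty .$$

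**2. The L-shaped polygon and its prism.** Let $\Omega_2=(-1,1)^2\setminus[0,1]^2$ and $\Omega_3=\Omega_2\times(-1,1)$. The point $x_*=(-\frac12,0,0)$ of $\Omega_3$ lies on the hyperplane of the facet $[0,1]\times\{0\}\times[-1,1]$, and it is separated.

Table 1 gives the worst-case uniform error of ReLU networks on $\mathcal U^2(V)$. Here $V$ is a small ball around $(-\frac12,0)$ in $\Omega_2$, or around $x_*$ in $\Omega_3$. The entries follow from (P1), Corollary 1 and Theorem 5.

| Domain | No boundary condition | Exact zero boundary values |
|---|---|---|
| $\Omega_2$ | $O(n^{-1})$ | $O(n^{-1})$ |
| $\Omega_3$ | $O(n^{-2/3})$ | $\asymp(\log n)^{-2}$ |

*Table 1: Approximation error with $n$ neurons.*

The prism satisfies (6.1), so the networks with zero boundary values are dense in $H_0^1(\Omega_3)$. Nevertheless, by Theorem 3, no sufficiently narrow smooth nonnegative bump at $x_*$ is approximated at an algebraic rate. The same conclusions hold for the Fichera domain $(-1,1)^3\setminus[0,1]^3$ at the point $(-\frac12,-\frac12,0)$.

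**3. A box standing on a larger box.** Let $\Omega$ be the interior of

$$\big([-2,2]^2\times[-1,0]\big)\cup\big([-1,1]^2\times[0,1]\big).$$

The facet in the plane $x_3=0$ is a square annulus. By the proof of Theorem 6, every ReLU$^k$ network with one hidden layer and zero boundary values also vanishes on the interior cross-section $(-1,1)^2\times\{0\}$. The solution $u\in H^1_0(\Omega)$ of $-\Delta u=1$ is positive there. Therefore $E_n^0(u)_{H^1}$ stays above a positive constant for all $n$.

## References

1. T. Bagby, L. Bos and N. Levenberg, Multivariate simultaneous approximation, *Constr. Approx.* 18 (2002), 569–577.
2. R. E. Barnhill, G. Birkhoff and W. J. Gordon, Smooth interpolation in triangles, *J. Approx. Theory* 8 (1973), 114–128.
3. A. A. Bhat and A. Khan, Boundary interpolation on triangles via neural network operators, arXiv:2410.02793.
4. P. Cardaliaguet and G. Euvrard, Approximation of a function and its derivative with a neural network, *Neural Networks* 5 (1992), 207–220.
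5. G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems* 2 (1989), 303–314.
6. P. Dondl, J. Müller and M. Zeinhofer, Uniform convergence guarantees for the deep Ritz method for nonlinear problems, *Adv. Contin. Discrete Models* (2022).
7. S. Dong and Y. Zhang, A method for exact enforcement of boundary conditions on general curved triangular domains: algorithm and application to scientific machine learning, arXiv:2610.17392.
8. L. Hajdu and R. Tijdeman, Algebraic aspects of discrete tomography, *J. Reine Angew. Math.* 534 (2001), 119–128.
9. J. He, L. Li, J. Xu and C. Zheng, ReLU deep neural networks and linear finite elements, *J. Comput. Math.* 38 (2020), 502–527.
10. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
11. V. E. Ismailov and A. Pinkus, Interpolation on lines by ridge functions, *J. Approx. Theory* 175 (2013), 91–113.
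12. I. E. Lagaris, A. Likas and D. I. Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, *IEEE Trans. Neural Networks* 9 (1998), 987–1000.
13. T. Mao, J. W. Siegel and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.
14. F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
15. G. M. Nielson, The side-vertex method for interpolation in triangles, *J. Approx. Theory* 25 (1979), 318–336.
16. Y. Qian and D. Yu, Rates of approximation by neural network interpolation operators, *Appl. Math. Comput.* 418 (2022), 126781.
17. E. T. Quinto, Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$, *SIAM J. Math. Anal.* 24 (1993), 1215–1225.
18. N. Sukumar and R. Roy, A Wachspress-based transfinite formulation for exactly enforcing Dirichlet boundary conditions on convex polygonal domains in physics-informed neural networks, arXiv:2601.01756.
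19. N. Sukumar and A. Srivastava, Exact imposition of boundary conditions with distance functions in physics-informed deep neural networks, *Comput. Methods Appl. Mech. Engrg.* 389 (2022), 114333.
20. N. Tepakbong, J. Fan, X. Zhou and D.-X. Zhou, $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, arXiv:2607.19167.
21. H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* 36 (1934), 63–89.
22. J. Xu, Finite neuron method and convergence analysis, *Commun. Comput. Phys.* 28 (2020), 1707–1745.
23. Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.
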